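# A Residual Proof of the Convergence Bound for Over-the-Air Second-Order Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air second-order federated learning (FL) averages the Newton directions of selected devices through a noisy channel. Yang et al. stated a linear-quadratic bound with an error floor for one iteration of this algorithm. Their analysis splits the error into four parts, measures them with an auxiliary quadratic function, and imports several lemmas on distributed Newton methods. This paper gives a shorter proof based on one quantity, the residual of the exact Newton direction in each local Newton system. A single vector inequality then controls Hessian error and gradient error together, for all device selections at once. The only outside result is the lower tail of the matrix Chernoff inequality. The linear and quadratic coefficients are the original ones, the sampling floor is smaller, and the noise term, which is false as printed for large curvature, is replaced by the best possible one.

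## I. Introduction

Federated learning trains a model on data that remain on many devices, and its cost over wireless networks is dominated by communication. Second-order methods reduce the number of rounds, while over-the-air computation reduces the cost of each round. In GIANT [2], local inverse Hessians are applied to the global gradient. In COMRADE [3], local gradients are used instead, so that one aggregation per iteration suffices. Yang et al. [1] combined this update with unequal data sizes, device selection and channel noise. The later work [4] analyzes a different algorithm, which estimates the Hessian at the server.

The main theorem of [1] is proved through a long chain. It starts from a two-sided spectral approximation and a separate gradient concentration lemma. The error in the search direction is then split into four terms, two of which are bounded using [2] and [5]. Finally, a lemma of [3] converts a gap in an auxiliary quadratic function into a quadratic inequality for the new error. We know of no other proof of this theorem.

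Direct error recursions are available for subsampled Newton methods [6], [7]. However, they start from spectral approximation and treat gradient error separately, if at all. Moreover, applying [7, Lemma 18] device by device can exceed the maximum stated in [1] by a factor of about $1/\sqrt3+1/2>1$.

We use instead the pattern that Drineas et al. [8] introduced for sketched least squares, namely a lower singular value bound together with a small residual. A related idea appears in [9], where Hessian error is measured along one vector. Our residuals are bounded by the hyperbolic cosine method of Pinelis and Sakhanenko [10], [11]. None of these tools is new. What we add is their application to the sum of all local Newton residuals.

### A. Contributions

1) We prove the bound of [1] without the auxiliary function, the four-term decomposition, an upper spectral bound, a gradient lemma or a selection lemma. No lemma of [1]–[3] is used.

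2) We account for the failure probability. The statement in [1] claims confidence $1-\delta$, but its proof intersects two events of that probability and so supports $1-2\delta$. We obtain $1-2\delta$ always, and $1-\delta$ whenever the dimension is at least $3$ or $\delta\le1/12$.

3) We show by examples that three repairs to the printed statement are necessary. They concern the meanings of $L$ and $\tau$, and the noise term.

### B. Organization and Notations

Section II describes the model, Section III states the results, and Section IV concludes. Appendices A–C contain the complete proof. Appendix D contains the examples and is not needed for the proof.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the semidefinite order, and $\sigma_{\min},\sigma_{\max}$ for the extreme eigenvalues of a positive semidefinite matrix.

## II. Federated Learning Model and Algorithm

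### A. Federated Learning System

The global loss on $\mathbb R^d$ is
$$F(w)=\frac1n\sum_{j=1}^n f_j(w)+\frac\gamma2\|w\|^2,\qquad f_j(w)=\ell_j(w^{\mathsf T}u_j),\quad\gamma\ge0 .$$
Device $i\in\{1,\dots,m\}$ holds a list $\mathcal D_i$ of $s_i$ indices, where $\sum_i s_i=n$. Its loss is $F_i(w)=s_i^{-1}\sum_{j\in\mathcal D_i}f_j(w)+\frac\gamma2\|w\|^2$.

As in the sketching lemmas of [1], the current iterate $w_t$ is fixed, and all indices are drawn independently and uniformly from $\{1,\dots,n\}$. We take $m\ge2$. In the system of [1], a single device would hold the whole data set, so that $F_1=F$. In that case (4) and (5) below hold surely, and Appendix C applies unchanged.

### B. Federated Second-Order Optimization Algorithm

Let $g,H$ be the gradient and Hessian of $F$ at $w_t$, and let $g_i,H_i$ be those of $F_i$. The exact and local Newton directions are $p^*=H^{-1}g$ and $p_i=H_i^{-1}g_i$. For a selected set $\mathcal S_t$ of devices, define
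$$N_t=\sum_{i\in\mathcal S_t}s_i,\qquad \tilde p=\frac1{N_t}\sum_{i\in\mathcal S_t}s_ip_i .$$

### C. Communication Model

With the transceiver of [1] and the unit step size used in its analysis, the update is
$$w_{t+1}=w_t-\tilde p-e_t,\qquad e_t=\frac{(a_t^{\mathsf H}E_t)^{\mathsf H}}{N_t\sqrt{\eta_t}} .\tag{1}$$
Here $a_t$ is the receiver beamformer, $\eta_t$ is the scaling factor, and the $d$ columns of $E_t$ are white Gaussian noise of power $\sigma^2$. The choices $\mathcal S_t,a_t,\eta_t$ may depend on the data and channel coefficients, but not on $E_t$. Jensen's inequality gives
$$\nu_t:=\mathbb E_{E_t}\|e_t\|\le\frac{\sqrt d\,\sigma\|a_t\|}{N_t\sqrt{\eta_t}} .\tag{2}$$

## III. Theoretical Convergence Analysis

### A. Preliminaries

**Assumption 1.** The Hessian of $F$ is $L$-Lipschitz.

**Assumption 2.** $F$ is strongly convex, with minimizer $w^*$.

**Assumption 3.** Each $\ell_j$ is convex and twice differentiable.

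Write $\Delta_t=w_t-w^*$, $h=\sigma_{\min}(H)$, $\kappa=\sigma_{\max}(H)/h$ and $G=\max_j\|\nabla f_j(w_t)\|$. Let $M_t$ have rows $\sqrt{\ell_j''(w_t^{\mathsf T}u_j)/n}\;u_j^{\mathsf T}$, and put
$$A_j=\nabla^2f_j(w_t),\qquad A=\frac1n\sum_jA_j=M_t^{\mathsf T}M_t,\qquad\tau=\frac{\sigma_{\max}(A)}{\sigma_{\max}(A)+\gamma}.$$

In [1], Assumption 1 is called "$L$-smooth", and $\tau$ is written with an undefined matrix $M$ and with $n\gamma$ in place of $\gamma$. We read both as in [3], from which they are taken. Thus $L$ refers to the Hessian, and $M=\sqrt n\,M_t$. Appendix D shows that the theorem is false if $L$ refers to the gradient or if $M=M_t$.

Let $\mu\ge1$ be the coherence of $M_t$, so that each row of an orthonormal basis of its column space has squared norm at most $\mu d/n$. By Cauchy–Schwarz, $x^{\mathsf T}A_jx=n(M_tx)_j^2\le\mu d\|M_tx\|^2$ for every $x$. Since $H=A+\gamma I$, we have
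$$0\preceq A_j\preceq RA,\qquad A\preceq\tau H,\qquad R:=\mu d\ge1 .\tag{3}$$

Fix $\lambda,\delta_1,\dots,\delta_m\in(0,1)$ with $\delta=\sum_i\delta_i<1$. Set $\tilde\delta=\min_i\delta_i$, $d_0=\min\{d,3\}$, and
$$\Gamma=\Big(1+\sqrt{2\ln(1/\tilde\delta)}\Big)\sqrt{\frac mn}\;G,\qquad \delta'=\delta\sqrt{\frac\delta d}+4\Big(\frac{\delta}{2d_0}\Big)^{4/3}.$$

### B. Convergence Analysis

We begin with two general concentration inequalities.

**Lemma 1** ([12, Theorem 1.1 and Remark 5.3]). Let $X_1,\dots,X_s$ be independent random $d\times d$ matrices with $0\preceq X_k\preceq RI$ and $\mathbb EX_k=I$. Then $\frac1s\sum_kX_k\succeq(1-\lambda)I$, except with probability at most $d\,e^{-s\lambda^2/(2R)}$.

**Lemma 2** (block form of the inequality in [10], [11]). Let $\xi_1,\dots,\xi_n$ be independent centered random vectors with $\|\xi_k\|\le K$ and $\mathbb E\|\xi_k\|^2\le V^2$. Divide them into $m$ fixed blocks, with sums $Z_1,\dots,Z_m$. For every $q>0$,
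$$\mathbb P\Big(\frac1n\sum_{i=1}^m\|Z_i\|>Vq+\frac{Kq^2}6\Big)\le2^me^{-nq^2/2}.$$

Lemma 2 is proved in Appendix A. We apply it to the residuals
$$r_i=H^{-1/2}(H_ip^*-g_i).$$
Because $Hp^*=g$, each $r_i$ is an average of independent centered vectors.

**Lemma 3.** Suppose that $s_i\ge\frac{3\mu d}{\lambda^2}\ln\frac d{\delta_i}$ for all $i$. With probability at least $1-\delta'$, both of the following hold:
$$H_i\succeq(1-\lambda)H\quad\text{for all }i,\tag{4}$$
$$\frac1n\sum_{i=1}^ms_i\|r_i\|\le\frac34\,\tau\lambda\,\|H^{1/2}p^*\|+\frac{5\,\Gamma}{4\sqrt h}.\tag{5}$$

Lemma 3 is proved in Appendix B. The rest of the argument is deterministic, apart from averaging the channel noise.

**Theorem 1.** Let Assumptions 1–3 hold, and suppose that $s_i\ge\frac{3\mu d}{\lambda^2}\ln\frac d{\delta_i}$ for all $i$. Define
$$\beta=\tau\Big(\lambda+\frac{\lambda^2}{1-\lambda}\Big)=\frac{\tau\lambda}{1-\lambda},\qquad\zeta=\sqrt{3\beta^2+24\vartheta^2(1+\beta)^2}.$$
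With probability at least $1-\delta'$, for every selection $\mathcal S_t$ and every $\vartheta\ge1-N_t/n$ with $\zeta<1$,
$$\mathbb E_{E_t}\|\Delta_{t+1}\|\le\max\left\{\sqrt{\frac{\kappa\,\zeta^2}{1-\zeta^2}}\,\|\Delta_t\|,\ \frac Lh\|\Delta_t\|^2\right\}+\frac{5\,\Gamma}{3(1-\lambda)h}+\nu_t .\tag{6}$$

Theorem 1 is proved in Appendix C. Three observations compare it with [1, Theorem 1].

**1) The rate is unchanged and the sampling floor is smaller.** With $\vartheta=\max_t(1-N_t/n)$, the maximum in (6) is exactly that of [1], where $\zeta<1$ is also required. The sampling floor of [1] results from ours by increasing $5/3$ to $2$ and adding the nonnegative term $24(1-N_t/n)^2/\min_{i\in\mathcal S_t}s_i$ to $m/n$ in $\Gamma$.

**2) The noise term is the best possible.** The noise term of [1] is the right side of (2) multiplied by $2\sqrt{3d}/h$. Hence (6) implies the printed inequality if $h\le2\sqrt{3d}$, and more generally whenever the printed noise term is at least $\nu_t$. Appendix D shows that no term smaller than $\nu_t$ is valid.

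**3) The confidence is at least what the original argument supports.** The ratio
$$\frac{\delta'}{\delta}=\sqrt{\frac\delta d}+\frac2{d_0}\Big(\frac\delta{2d_0}\Big)^{1/3}$$
increases with $\delta$ and decreases with $d$. At $(d,\delta)=(3,1)$, $(2,\frac12)$, $(1,\frac1{12})$ and $(1,\frac12)$, its values are $0.94\ldots$, $1$, $0.98\ldots$ and $1.96\ldots$, respectively. The success probability therefore exceeds $1-\delta$, except possibly when $d=2$ and $\delta\ge\frac12$, or $d=1$ and $\delta>\frac1{12}$. In these two cases we do not prove the printed level $1-\delta$. We obtain $1-2\delta$, which is the level that Lemmas 1 and 2 of [1] give together in every dimension.

## IV. Conclusion

The one-step bound for over-the-air second-order FL follows from two facts: no local Hessian is too small, and the exact Newton direction nearly solves the local Newton systems on average. Device selection needs no probabilistic argument of its own, since it only removes nonnegative terms from the residual sum and changes the normalization.

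## Appendix A: Proof of Lemma 2

We may assume $V>0$. The function $\psi(x)=\cosh\|x\|$ is smooth. The eigenvalues of its Hessian are $\cosh\|x\|$ in the radial direction and $\sinh\|x\|/\|x\|\le\cosh\|x\|$ in the others. Thus $\nabla^2\psi(x+ty)\preceq e^{t\|y\|}\psi(x)I$ for $t\ge0$, and Taylor's formula gives
$$\psi(x+y)\le\psi(x)+\nabla\psi(x)^{\mathsf T}y+\psi(x)\big(e^{\|y\|}-1-\|y\|\big).$$

Define $\theta$ by $1/\theta=K/3+V/q$, and take $y=\theta\xi_k$. The linear term has mean zero, and $e^t-1-t\le t^2/(2(1-t/3))$ for $0\le t<3$. Hence
$$\mathbb E\psi(x+\theta\xi_k)\le\psi(x)\,e^c,\qquad c=\frac{\theta^2V^2}{2(1-\theta K/3)}=\frac{\theta Vq}2 .$$
Apply this successively within each block. Since $e^{\|x\|}\le2\psi(x)$ and the blocks are independent, $\mathbb E\exp(\theta\sum_i\|Z_i\|)\le2^me^{nc}$. Markov's inequality completes the proof, because $\theta(Vq+Kq^2/6)-c=q^2/2$. ∎

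## Appendix B: Proof of Lemma 3

Let $Y_j=H^{-1/2}A_jH^{-1/2}$. A bar denotes the average over $j=1,\dots,n$. By (3),
$$0\preceq Y_j\preceq R\bar Y,\qquad\bar Y\preceq\tau I,\qquad\bar Y+\gamma H^{-1}=I .$$

*Proof of (4).* The matrices $Y_j+\gamma H^{-1}$ have mean $I$ and lie between $0$ and $RI$. Their average over $\mathcal D_i$ is $H^{-1/2}H_iH^{-1/2}$. By Lemma 1 and the bound on $s_i$, (4) fails with probability at most $\sum_id(\delta_i/d)^{3/2}\le\delta\sqrt{\delta/d}$.

*Proof of (5).* Put $v=H^{1/2}p^*$, $P=\tau\|v\|$, $Q=G/\sqrt h$, and
$$y_j=Y_jv-H^{-1/2}\nabla f_j(w_t).$$
Subtracting $Hp^*-g=0$ from $H_ip^*-g_i$ shows that $s_ir_i=\sum_{j\in\mathcal D_i}(y_j-\bar y)$. We have $\|Y_j-\bar Y\|\le R\tau$ and $\overline{Y^2}\preceq R\tau\bar Y\preceq R\tau^2I$. Centering does not increase the second moment, so Lemma 2 applies with
$$K=RP+2Q,\qquad V=\sqrt R\,P+Q .$$

Choose $q^2=\frac4{3n}\sum_i\ln(d_0/\delta_i)$. Summing the bounds on $s_i$ gives $q\le q\sqrt R\le2\lambda/3$. Therefore
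$$Vq+\frac{Kq^2}6=Pq\sqrt R\Big(1+\frac{q\sqrt R}6\Big)+Qq\Big(1+\frac q3\Big)\le\frac34\lambda P+\frac54qQ .$$
Since $\tilde\delta<1/2$, we have $2\ln(1/\tilde\delta)>1$, and so
$$\frac nm\,q^2\le\frac43\ln\frac3{\tilde\delta}\le3+2\ln\frac1{\tilde\delta}\le\Big(1+\sqrt{2\ln(1/\tilde\delta)}\Big)^2 .$$
Thus $qQ\le\Gamma/\sqrt h$, and (5) holds outside the event in Lemma 2.

It remains to bound the probability of that event. Put $\rho=2(\delta/(2d_0))^{2/3}$. The arithmetic–geometric mean inequality and $m\ge2$ give
$$2^me^{-nq^2/2}=\prod_i2(\delta_i/d_0)^{2/3}\le\rho^m .$$
The probability is therefore at most $\min\{1,\rho^m\}\le\rho^2$. The two failure bounds add up to $\delta'$. ∎

## Appendix C: Proof of Theorem 1

Assume (4) and (5), neither of which involves $\mathcal S_t$. Put $a=\sqrt\kappa\,\|\Delta_t\|$ and $b=L\|\Delta_t\|^2/h$. Since $g=\int_0^1\nabla^2F(w_t-x\Delta_t)\Delta_t\,dx$, Assumption 1 gives $\|H\Delta_t-g\|\le hb/2$. Consequently,
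$$\|\Delta_t-p^*\|\le\frac b2,\qquad\|H^{1/2}p^*\|\le\sqrt h\,\Big(a+\frac b2\Big).\tag{7}$$

The definition of $r_i$ can be rewritten as
$$p^*-p_i=H^{-1/2}\big(H^{-1/2}H_iH^{-1/2}\big)^{-1}r_i .$$
By (4), this vector has norm at most $\|r_i\|/((1-\lambda)\sqrt h)$. Note also that $\zeta<1$ forces $\beta<1$ and $\vartheta<1/4$. Average over $\mathcal S_t$, extend the sum to all devices, and use $N_t\ge(1-\vartheta)n$. With (5) and (7), this yields
$$\|p^*-\tilde p\|\le\frac{\frac1n\sum_{i=1}^ms_i\|r_i\|}{(1-\vartheta)(1-\lambda)\sqrt h}\le\frac{3\beta}{4(1-\vartheta)}\Big(a+\frac b2\Big)+\frac{5\,\Gamma}{3(1-\lambda)h}.\tag{8}$$
By $1/(1-\vartheta)\le1+4\vartheta/3$ and Cauchy–Schwarz,
$$\frac{3\beta}{4(1-\vartheta)}\le\frac34\beta+\frac12\vartheta(1+\beta)\le\sqrt{\frac3{16}+\frac1{96}}\;\zeta\le\frac\zeta{\sqrt5}.$$

By (1), $\Delta_{t+1}=(\Delta_t-p^*)+(p^*-\tilde p)-e_t$. Hence (7) and (8) give
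$$\mathbb E_{E_t}\|\Delta_{t+1}\|\le\frac b2+\frac\zeta{\sqrt5}\Big(a+\frac b2\Big)+\frac{5\,\Gamma}{3(1-\lambda)h}+\nu_t .$$
Let $T$ be the maximum in (6), so that $\zeta a\le\sqrt{1-\zeta^2}\,T$ and $b\le T$. By Cauchy–Schwarz again, the first two terms sum to at most
$$\frac T2\Big(1+\frac{2\sqrt{1-\zeta^2}+\zeta}{\sqrt5}\Big)\le T .\qquad∎$$

## Appendix D: Necessity of the Three Repairs

In each example, two devices of equal size both participate, the $\delta_i$ are fixed, and $n$ is large enough for the sample size condition.

*1) $L$ cannot be the Lipschitz constant of the gradient.* Take $d=\gamma=1$, $\sigma=0$, $w_t=0$ and $f_j(w)=c^2\ln(1+e^{w/c})$ for all $j$. The gradient of $F$ is $5/4$-Lipschitz for every $c>0$. The update is the exact Newton step $w_{t+1}=-2c/5$, and $|\Delta_{t+1}|/c$ is a positive constant. Under this reading, the claimed bound is $c\cdot O(\lambda+c+n^{-1/2})$. It fails for small $c$ and $\lambda$ and large $n$.

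*2) The matrix in $\tau$ cannot be $M_t$.* Take $d=\gamma=1$, $\sigma=0$, $w_t=1$ and $f_j(w)=c_j(w-1)^2/2$, where half of the $c_j$ equal $1$ and half equal $3$. Then $G=L=0$ and
$$\Delta_{t+1}=\tfrac13-\tfrac12\big(H_1^{-1}+H_2^{-1}\big).$$
By the central limit theorem, $\sqrt n\,\Delta_{t+1}$ has a nondegenerate normal limit. The reading $M=M_t$ gives $\tau=2/(2+n)$. For fixed $\lambda$, the claimed bound is then $O(1/n)$, and it fails with probability tending to one.

*3) The noise term cannot be smaller than $\nu_t$.* Take $\gamma,\sigma>0$ and $f_j(w)=(w^{\mathsf T}u_j)^2/2$, so that $w^*=0$. Let $w_t\to0$ with $a_t\ne0$ and $\eta_t$ fixed. Then $\Delta_t$, $G$ and all $p_i$ tend to zero, uniformly over the samples. Thus $\mathbb E_{E_t}\|\Delta_{t+1}\|\to\nu_t>0$, while only the noise term of the bound survives. The printed term is proportional to $1/h\le1/\gamma$, so it fails for large $\gamma$.
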